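# A Short Proof of Convergence for Joint Strategy Fictitious Play With Inertia

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider repeated games in which every player uses Joint Strategy Fictitious Play (JSFP) with inertia. Marden, Arslan, and Shamma proved that play converges almost surely to a pure Nash equilibrium in every finite generalized ordinal potential game without indifference. Their proof follows the process through a sequence of ever longer waiting periods. We will give a self-contained proof that examines a single stage. It rests on one inequality for the gap between a player's best cumulative payoff and that of the action in use, and it ends with a telescoping sum. The same argument bounds the expected number of changes in the action profile and covers exponentially discounted histories. With one additional case, it also gives convergence in all finite ordinal potential games, and hence in all congestion games, with no restriction on indifference.**

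***Index Terms*—Inertia, joint strategy fictitious play (JSFP), potential games.**

## I. Introduction

We consider a finite game that is played repeatedly by adaptive players. Under JSFP, a player scores each action by the total payoff it would have earned against the past play of the others, and selects an action with the highest score. Under inertia, a player who would like to switch sometimes repeats the previous action instead. The main theorem of Marden, Arslan, and Shamma [1, Theorem 2.1] states that this process converges almost surely to a pure Nash equilibrium in generalized ordinal potential games without indifference.

The difficulty in this theorem is that memory is unbounded. Inertia can hold a profile fixed until it dominates the scores, but this takes longer as the history grows, and the resulting probability bound tends to zero. Before that point, even a lone player's switch may lower the potential.

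The objective of this paper is a simpler proof of the theorem, under the same hypotheses. Consider the player whose current action trails a top-scoring action by the widest gap. If the top-scoring action is better against the current profile, then a lone switch to it raises the potential. If it is worse, then the widest gap has just shrunk. Either way, a fixed combination of gap and potential can make progress in one stage.

We will now review the earlier work on which this argument draws.

The use of inertia to steer play along an improvement path is well established for finite memory [2] and fading memory [1, Theorem 3.1]. Networked versions of inertial dynamics are studied in [3], [4]. The general theorem of [4] assumes that beliefs catch up with a repeated action within a fixed number of stages, which is not true of undiscounted averages.

The closest work is the Appendix of [1], which contains the only earlier proof of the undiscounted theorem known to us. Its central insight is that one needs to outweigh only the part of the history during which a player was not best responding. We keep this insight, but measure that part of the history in payoff rather than in time. Section II-D compares the two proofs.

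Two further ingredients have precedents. Our inequality (3) is a quantitative form of the improvement principle of Monderer and Sela [5], by which a fictitious player without inertia switches only to a better reply to the previous profile. Berger [6] used that principle for a short proof that alternating two-player fictitious play converges in nondegenerate ordinal potential games. Taking the exponential of a Lyapunov function is a standard device in drift analysis; see, e.g., [7]. None of our proofs invokes a result from these references.

Section II defines the process and proves the main theorem. The remaining sections are not needed for that proof. Section III treats fading memory, Section IV allows indifference in ordinal potential games, and Section V concludes.

## II. Joint Strategy Fictitious Play With Inertia

### A. Setup

There are $n$ players $\mathcal P_1,\dots,\mathcal P_n$. Player $\mathcal P_i$ has a finite action set $Y_i$ and a utility $U_i:Y\to\mathbb R$, where $Y=Y_1\times\dots\times Y_n$. We write $(a,y_{-i})$ for the profile obtained from $y$ by replacing $y_i$ with $a\in Y_i$. The *gain* from this deviation is

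$$\Delta_i(a,y):=U_i(a,y_{-i})-U_i(y).$$

A profile $y$ is a *pure Nash equilibrium* if $\Delta_i(a,y)\le 0$ for all $i$ and $a$.

*Definition 2.1 (Ordinal Potentials):* The game is a **generalized ordinal potential game** if there is a function $\phi:Y\to\mathbb R$ such that, for all $i$, $a$, and $y$,

$$\Delta_i(a,y)>0\ \Rightarrow\ \phi(a,y_{-i})>\phi(y).$$

It is an **ordinal potential game** if $\phi$ can be chosen so that the converse implication holds as well.

### B. JSFP With Inertia

Let $y(t)$ be the profile played at stage $t$, with $y(0)$ arbitrary. The *score* of action $a\in Y_i$ is given by $S_i^a(0)=0$ and

$$S_i^a(t)=S_i^a(t-1)+U_i(a,y_{-i}(t-1)),\qquad t\ge1. \tag{1}$$

Thus $S_i^a(t)/t$ is the expected utility of $a$ against the empirical distribution of the other players' joint actions. The best responses to that distribution form the set

$$BR_i(t):=\arg\max_{a\in Y_i}S_i^a(t).$$

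Call $\mathcal P_i$ *dissatisfied* at stage $t\ge1$ if $y_i(t-1)\notin BR_i(t)$. In **JSFP with inertia**, the players act independently, given the past, by two rules.

JSFP-1: A player who is not dissatisfied repeats $y_i(t-1)$.

JSFP-2: A dissatisfied player repeats $y_i(t-1)$ with probability $1-\alpha_i(t)$. With probability $\alpha_i(t)$, the player draws an action from a distribution $\beta_i(t)$ supported in $BR_i(t)$.

Both $\alpha_i(t)$ and $\beta_i(t)$ may depend on the past. We write $\mathbf{Pr}_t$ and $\mathbf E_t$ for probability and expectation conditioned on everything that precedes the draws of stage $t$.

*Assumption 2.1:* There are constants $\underline\varepsilon,\bar\varepsilon$ with $0<\underline\varepsilon<\alpha_i(t)<\bar\varepsilon<1$ for all $i$ and $t$.

### C. Convergence to Nash Equilibrium

*Assumption 2.2:* No player is indifferent between distinct actions, i.e., $\Delta_i(a,y)\ne0$ whenever $a\ne y_i$.

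*Theorem 2.1 (Marden, Arslan, and Shamma [1]):* Under Assumptions 2.1 and 2.2, the profiles $y(t)$ generated by JSFP with inertia in a finite generalized ordinal potential game converge almost surely to a pure Nash equilibrium.

Multiplying all utilities by a positive constant does not change the best responses. We may therefore assume that every nonzero gain satisfies $1\le|\Delta_i(a,y)|\le M$, where $M$ is a positive integer. Let $h(y)$ be the number of profiles whose potential exceeds $\phi(y)$. Then $0\le h(y)\le|Y|-1$, and a deviation with positive gain lowers $h$ by at least one.

Define the *gap* of action $a\in Y_i$ as

$$g_i(t,a):=\max_{b\in Y_i}S_i^b(t)-S_i^a(t),$$

and set

$$V(t):=\max_i g_i(t,y_i(t))+(M+1)\,h(y(t))\ \ge\ 0. \tag{2}$$

We will use the constants

$$K:=(M+1)|Y|,\qquad p:=\underline\varepsilon^{\,n}(1-\bar\varepsilon)^n/|Y|.$$

Call a stage *active* if some player is dissatisfied at that stage. Fix a stage $t\ge1$ and the past, and write $y:=y(t-1)$. For each dissatisfied player, let $b_i\in BR_i(t)$ be a most likely action under $\beta_i(t)$. We record three observations.

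1) The scores at stage $t$ do not depend on $y(t)$. Hence $g_i(t,y_i(t))$ equals $0$ if $\mathcal P_i$ switches and $g_i(t,y_i)$ if $\mathcal P_i$ stays, whatever the others do.

2) A dissatisfied player switches to $b_i$ with probability at least $\underline\varepsilon/|Y_i|$ and stays with probability at least $1-\bar\varepsilon$. So for any given set of dissatisfied players, possibly empty, there is probability at least $p$ that each of them switches to $b_i$ while everyone else stays.

3) For a dissatisfied player, $g_i(t,y_i)=S_i^{b_i}(t)-S_i^{y_i}(t)$. Therefore, by (1),

$$\begin{aligned}g_i(t,y_i)&=S_i^{b_i}(t-1)-S_i^{y_i}(t-1)+\Delta_i(b_i,y)\\&\le g_i(t-1,y_i)+\Delta_i(b_i,y).\end{aligned} \tag{3}$$

*Claim 2.1:* If stage $t$ is not active, then $V(t)\le V(t-1)$. If it is active, then

$$\mathbf{Pr}_t\,[\,V(t)\le K-1\,]\ge p \tag{4}$$

and

$$\mathbf{Pr}_t\,[\,V(t)\le V(t-1)-1\,]\ge p. \tag{5}$$

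*Proof:* If the stage is not active, then $y(t)=y$ and the gaps in (2) vanish, so $V(t)\le V(t-1)$.

Suppose that it is active. With probability at least $p$, all dissatisfied players switch. The gaps in (2) then vanish, which gives (4).

For (5), choose $i$ to maximize $g_i(t,y_i)$. This player is dissatisfied. Put $\Delta:=\Delta_i(b_i,y)$, which is nonzero by Assumption 2.2. By observation 1 and (3), every outcome of the stage satisfies

$$\max_j g_j(t,y_j(t))\ \le\ g_i(t,y_i)\ \le\ \max_j g_j(t-1,y_j)+\Delta.$$

- If $\Delta\le-1$, consider the outcome in which nobody switches. Then $h$ is unchanged, so $V(t)-V(t-1)\le\Delta\le-1$.
- If $1\le\Delta\le M$, consider the outcome in which $\mathcal P_i$ alone switches, to $b_i$. Then $h$ drops, so $V(t)-V(t-1)\le\Delta-(M+1)\le-1$.

Each of these outcomes has probability at least $p$ by observation 2. □

*Proof of Theorem 2.1:* Let $q:=p/2$ and $X(t):=q^{V(t)}\in(0,1]$. At an active stage, (4) and (5) give

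$$\mathbf E_t[X(t)]\ge p\,q^{K-1}=2q^K,\qquad \mathbf E_t[X(t)]\ge p\,q^{V(t-1)-1}=2X(t-1).$$

Averaging these bounds yields $\mathbf E_t[X(t)]\ge X(t-1)+q^K$. At any other stage, $X(t)\ge X(t-1)$. Hence

$$q^K\,\mathbf{Pr}[\text{stage }t\text{ is active}]\le\mathbf E[X(t)]-\mathbf E[X(t-1)].$$

When summed over $t$, the right side telescopes to at most $1$, so

$$\mathbf E[\text{number of active stages}]\le(2/p)^K<\infty. \tag{6}$$

Almost surely, then, only finitely many stages are active. After them, play stays at one profile $y^*$, and $S_i^a(t)-S_i^{y_i^*}(t)\le0$ for all $i$, all $a$, and all large $t$. By (1), this difference changes by $\Delta_i(a,y^*)$ at each such stage. Therefore $\Delta_i(a,y^*)\le0$, and $y^*$ is a pure Nash equilibrium. □

If Assumption 2.1 holds only from some stage onward, starting the sum at that stage gives the same convergence.

### D. Relationship to the Original Proof

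The outcomes used in Claim 2.1, in which all, none, or one of the dissatisfied players switch, also drive the proof in [1]. The stages that are not active are called forced moves there.

The two proofs differ in how they combine these outcomes. The proof in [1] tracks the time since each player last best responded and the length of the current run of forced moves. Four claims describe what happens when a profile is repeated over an interval. Two recursively defined sequences then chain these intervals into a path to equilibrium, and a final waiting period makes the equilibrium absorbing. The function (2) and the one-stage estimate (5) replace this construction. No interval or path is built, and no absorption property is needed.

The constants are also milder. The waiting periods in [1] grow geometrically along the path, so the lower bound on the probability of the path is doubly exponentially small in $|Y|$. In (2), each improvement is charged the same amount, $M+1$, and the logarithm of the bound (6) is $(M+1)|Y|\log(2/p)$.

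## III. Fading Memory JSFP With Inertia

We next let players discount old observations. For a parameter $0<\rho\le1$, the fading memory process of [1] applies JSFP-1 and JSFP-2 to the weighted averages

$$\tilde U_i^a(t)=(1-\rho)\tilde U_i^a(t-1)+\rho\,U_i(a,y_{-i}(t-1)),$$

with $\tilde U_i^a(0)=U_i(a,y_{-i}(0))$. This process receives a separate proof in [1]. Here the proof of Section II applies.

*Theorem 3.1 ([1, Theorem 3.1]):* Theorem 2.1 also holds for fading memory JSFP with inertia.

*Proof:* Use the scores $S_i^a(t):=\tilde U_i^a(t)/\rho$, which obey (1) with a factor $1-\rho$ on $S_i^a(t-1)$. Section II-C did not use the initial scores, and it used (1) only twice.

The first use was (3). That inequality still holds, because gaps are nonnegative:

$$g_i(t,y_i)\le(1-\rho)g_i(t-1,y_i)+\Delta_i(b_i,y)\le g_i(t-1,y_i)+\Delta_i(b_i,y).$$

The second use was to identify the limit. For all large $t$, the difference $x(t):=S_i^a(t)-S_i^{y_i^*}(t)$ is nonpositive, and so

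$$x(t+1)=(1-\rho)x(t)+\Delta_i(a,y^*)\ge x(t)+\Delta_i(a,y^*).$$

This again forces $\Delta_i(a,y^*)\le0$. □

## IV. Congestion Games and Indifference

The motivating application in [1] is traffic routing, modeled as a congestion game. Every congestion game has a function $\phi$ with $\Delta_i(a,y)=\phi(a,y_{-i})-\phi(y)$ for all $i$, $a$, and $y$ [8], and so is an ordinal potential game in the terminology of [9]. However, Assumption 2.2 fails as soon as a driver can face two routes of equal cost. The following result covers such games.

*Theorem 4.1:* Under Assumption 2.1 alone, the profiles generated by JSFP with inertia, with or without fading memory, converge almost surely to a pure Nash equilibrium in every finite ordinal potential game.

The proof, given in the Appendix, replaces the widest gap in (2) by a sum of gaps.

Under Assumption 2.2, every generalized ordinal potential is an ordinal potential, since either a deviation or its reverse has positive gain. Thus Theorem 4.1 contains Theorems 2.1 and 3.1. A footnote in [1] suggests, without proof, that Assumption 2.2 can be exchanged for strictness of all pure equilibria. For ordinal potential games, Theorem 4.1 shows that neither condition is needed. We make no claim about games that have a generalized ordinal potential but no ordinal potential. All such games violate Assumption 2.2.

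## V. Conclusion

We have derived the convergence of JSFP with inertia from a one-stage estimate. Whenever some player wishes to switch, a fixed combination of score gap and potential rank falls by one with probability bounded away from zero. The estimate does not depend on the length of the history, so it treats averaged and discounted data alike.

The bound (6) controls the number of stages at which play can change. It does not control the time between those stages, which can be long. Fictitious play without inertia can need exponentially many stages even in two-player identical interest games [10]. The smallest possible bound in (6) remains to be determined.

## Appendix

### A. Proof of Theorem 4.1

Keep the notation of Section II-C, with $\phi$ an ordinal potential, but redefine

$$V(t):=\sum_{i=1}^n\big\lceil g_i(t,y_i(t))\big\rceil+(nM+1)\,h(y(t)),\qquad K:=(nM+1)|Y|.$$

Assumption 2.2 entered the proofs of Theorems 2.1 and 3.1 only through Claim 2.1, so it suffices to prove that claim for the new $V$ and $K$. Stages that are not active, and the bound (4), are handled exactly as before.

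To prove (5), fix an active stage $t$. Write $y:=y(t-1)$ and, for each dissatisfied player, $\Delta_i:=\Delta_i(b_i,y)$. Dissatisfied players satisfy $g_i(t,y_i)\le g_i(t-1,y_i)+\Delta_i$, and all other players have $g_i(t,y_i)=0$.

Suppose first that $\Delta_i>0$ for some dissatisfied player, and let this player alone switch to $b_i$. Each term of the sum rises by at most the integer $M$, and $h$ drops. Hence $V(t)-V(t-1)\le nM-(nM+1)=-1$.

Otherwise, $\Delta_j\le0$ for every dissatisfied player, so no term of the sum rises under any outcome. Pick any dissatisfied player $\mathcal P_i$.

- If $\Delta_i\le-1$, let nobody switch. Then $h$ is unchanged and the $i$th term falls by at least one.
- If $\Delta_i=0$, let $\mathcal P_i$ alone switch to $b_i$. Neither this deviation nor its reverse has positive gain, so the ordinal potential is unchanged, and so is $h$. Since $g_i(t-1,y_i)\ge g_i(t,y_i)>0$, the $i$th term falls from at least one to zero.

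In every case, the chosen outcome gives $V(t)\le V(t-1)-1$ and has probability at least $p$ by observation 2. □
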